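# Phase Retrieval for Finitely-Supported Complex Measures: Lower Bounds for All Analytic Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $m_d(s)$ be the least number of intensities $|\int\varphi_k\,d\mu|^2$, with real-analytic $\varphi_k$, that determine every complex measure with at most $s$ atoms in a cube of $\mathbb R^d$, up to a unimodular factor. These measurements include the magnitudes of all linear combinations of Fourier samples. For $s=2^L+1\ge5$ we prove
$$5s-6\le m_1(s)\le 5s-3,\qquad 6s-7\le m_2(s)\le 6s-3,$$
and for $s=2^L+2\ge6$ we prove $9s-19\le m_3(s)\le 10s-2$. The upper bounds hold for every $s$.

The lower bounds are the main result. They require no genericity or stability of the design, and they remain true when intensities are replaced by phase-invariant polynomials of any degree in the same kind of functionals. The proof combines a parity count with a symmetry argument over a field of power series.

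# 1 Introduction

## 1.1 Background

Let $S_{d,s}$ be the set of measures $\mu=\sum_{j=1}^s c_j\delta_{t_j}$ with $c_j\in\mathbb C$ and $t_j\in[-\Lambda,\Lambda]^d$. Write $\mu\sim\nu$ if $\nu=\zeta\mu$ for some $\zeta$ in the unit circle $\mathbb T$. An *analytic design* consists of complex-valued functions $\varphi_1,\dots,\varphi_m$ that are real-analytic near the cube. Its measurement map is
$$\mathcal M(\mu)=\Big(\big|{\textstyle\int}\varphi_k\,d\mu\big|^2\Big)_{k=1}^m .$$
Samples of $\widehat\mu(\omega)=\int e^{-2\pi i\omega\cdot t}d\mu(t)$ are given by such functions. So are their modulated differences, derivatives of $\widehat\mu$, and averages of $\widehat\mu$ over bounded sets. We denote by $m_d(s)$ the least $m$ for which some analytic design is injective on $S_{d,s}/\!\sim$. This number does not depend on $\Lambda$.

For vectors in $\mathbb C^N$ the corresponding number is $4N-O(\log N)$. Bodmann and Hammen [10] showed that $4N-4$ intensities suffice, and the lower bound is due to Heinosaari, Mazzarella and Wolf [15]. Conca, Edidin, Hering and Vinzant [14] proved that $4N-4$ is minimal when $N-1$ is a power of two, while the minimum for $N=4$ is eleven [22, 16]. For $s$-sparse vectors on a finite grid, $4s-2$ generic intensities suffice [23].

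Less is known when the atoms may lie anywhere. Beinert and Plonka [5] use $O(s^2)$ plain Fourier magnitudes, under assumptions that include distinct differences of the nodes. Abouserie [1], and Bodmann and Abouserie [9], add interference measurements along the edges of a Ramanujan graph, following [2]. They obtain injectivity on $S_{1,s}/\!\sim$ from about $70s$ intensities. Applying [10] to the $2s$ samples of Prony's method gives $8s-4$. The parameter count of [3, 23] gives $2(d+2)s-2$, which is $6s-2$, $8s-2$ and $10s-2$ for $d=1,2,3$. In the other direction, fixing the support gives $m_d(s)\ge4s-O(\log s)$ by [15]. This bound does not show whether unknown positions have any cost.

Our results are the following.

**(1) Necessary conditions** (Corollary 3.4.2 and Theorem 4.1.2). *If $n\ge4$ is a power of two, then*
$$m_1(n+1)\ge5n-1,\qquad m_2(n+1)\ge6n-1,\qquad m_3(n+2)\ge9n-1 .$$
The same bounds hold for the number of components of any injective *polynomial measurement map*. By this we mean a map $\mathcal M(\mu)=\Psi(\int\varphi_1d\mu,\dots,\int\varphi_Nd\mu)$, where the $\varphi_k$ are real-analytic, $N$ is arbitrary, and $\Psi:\mathbb C^N\to\mathbb R^m$ is a real polynomial map with $\Psi(\zeta a)=\Psi(a)$ for $\zeta\in\mathbb T$.

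**(2) Sufficient conditions** (Theorems 2.2.1 and 2.2.2). *For every $s$, we have $m_1(s)\le5s-3$, $m_2(s)\le6s-3$ and $m_3(s)\le10s-2$.* On the line, the bound is attained by two-point interference measurements of the kind used in [1], taken in a sufficiently narrow band.

Thus, for $s=2^L+1\ge5$, the minimal number is determined to within three measurements on the line and within four in the plane. In particular,
$$\limsup_{s\to\infty}\frac{m_1(s)}s=5,\qquad \limsup_{s\to\infty}\frac{m_2(s)}s=6,\qquad 9\le\limsup_{s\to\infty}\frac{m_3(s)}s\le10 .$$

The difficulty in (1) comes from vanishing amplitudes. A Borsuk–Ulam argument produces two different lists of amplitudes and positions with the same measurements. However, the lists may differ only in the position of an atom of amplitude zero, and then they describe the same measure. We cannot simply remove such lists. On the line, the measures with exactly $s$ atoms form, modulo phase, the manifold $\mathbb R^{2s}\times\mathbb T^{s-1}$, which embeds in $\mathbb R^{3s-1}$.

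We use analyticity instead. A slightly perturbed version of the coincidence equations has an odd number of complex solutions. Analytic continuation in the positions permutes these solutions, and it permutes the atoms transitively. Parity then forces one solution to be symmetric, and its moving atoms have asymptotically equal moduli.

Several ingredients have a history. Odd degrees were used to find real zeros by Behrend [4], and in phase retrieval in [14]. Passing from a Galois action to fixed points of an abelian group is in the spirit of [20]. Our nested antipodal configurations are familiar from the theory of $k$-regular maps [13, 12, 7]. The upper bounds shrink the support as in [11]. They also use the fact that moduli on two circles or lines meeting at an irrational angle determine a polynomial up to phase [10, 17].

## 1.2 Outline

Section 1.3 collects the tools that we quote. Section 2 constructs injective designs. Section 3 reduces the lower bounds to a parity condition and verifies it on the line and in the plane; it does not depend on Section 2. Section 4 treats three dimensions and lists what remains open.

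## 1.3 Preliminaries

### 1.3.1 Essentials of real algebraic geometry

**(R1)** (Tarski–Seidenberg [8].) A first-order formula of ordered fields with real coefficients is equivalent to a Boolean combination of polynomial sign conditions. The same combination works over every real closed field containing $\mathbb R$. Also, the members of a semialgebraic family have a bounded number of connected components.

**(R2)** (Łojasiewicz [6].) Let $f,g$ be real-analytic maps near a compact semialgebraic set $D$, and suppose that $g$ vanishes at every zero of $f$ in $D$. Then $|f|\ge c|g|^{N}$ on $D$ for some $c,N>0$.

**(R3)** (Hahn series [18].) The series $\sum_{\gamma\in\mathbb R}a_\gamma\tau^\gamma$ with complex coefficients and well-ordered support form an algebraically closed field $\mathcal C$. Those with real coefficients form a real closed field $\mathcal R$, and $\mathcal C=\mathcal R[i]$. The sign of an element of $\mathcal R$ is the sign of its lowest term.

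**Lemma 1.3.1.** *Let $Z$ be a semialgebraic set of dimension less than $m$. Let $\Phi(z,a)$ be a real polynomial such that $\Phi(z,\cdot)\not\equiv0$ on $\mathbb R^N$ for each $z\in Z$. Then, for almost every $(a_1,\dots,a_m)$, no $z\in Z$ satisfies $\Phi(z,a_k)=0$ for all $k$.*

*Proof.* The solutions $(z,a_1,\dots,a_m)$ form a semialgebraic set of dimension at most $\dim Z+m(N-1)<mN$. Its projection to $\mathbb R^{mN}$ is therefore a null set. □

### 1.3.2 Essentials of characteristic classes

Cohomology has coefficients in $\mathbb F_2$. We write $\int_X$ for evaluation on the fundamental class of a closed manifold, and $w=\sum w_i$ for the total Stiefel–Whitney class. We use the following standard facts; see [19] for background.

**(T1)** If $\lambda$ is a real line bundle over a closed $m$-manifold $X$, then a transversal section of $\lambda^{\oplus m}$ has $\int_Xw_1(\lambda)^m$ zeros modulo 2.

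**(T2)** If $X$ is the projectivization of a real bundle $E$ over a closed manifold $B$, with tautological line bundle $\lambda$, then $\int_Xw_1(\lambda)^{\dim X}=\int_Bw(E)^{-1}$.

**(T3)** Let $\eta$ be a real bundle of rank $n$ over a closed manifold $N$, and put $c_\eta(A)=\sum_iw_i(\eta)^2A^{n-i}$. Let $B$ be the complex projectivization of $\eta_{\mathbb C}=\eta\otimes\mathbb C$. Let $H$ be its dual tautological bundle and $h=c_1(H)\bmod2$. Then $w(H\otimes\eta_{\mathbb C})=c_\eta(1+h)$. For a power series $\Phi$ with coefficients in $H^*(N)$,
$$\int_B\Phi(h)=\int_N[h^{-1}]\,\frac{\Phi(h)}{c_\eta(h)} .$$
Here $1/c_\eta(h)$ is a Laurent polynomial in $h$, and $[h^{-1}]$ extracts a coefficient.

# 2 Injectivity

## 2.1 Limits of pairs with equal measurements

We identify $\mathbb R^2$ with $\mathbb C$ and write $M_l(\sigma)=\int z^l\,d\sigma(z)$.

**Lemma 2.1.1.** *Suppose that $\sigma$ has at most $q$ atoms, all in the disc $|z|\le\delta$, and that $\theta=(1+\delta)^q-1\le1$. Then $|M_l(\sigma)|\le\theta\max_{j<q}|M_j(\sigma)|$ for all $l\ge q$.*

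*Proof.* Let $z^q+\sum_{j<q}Q_jz^j$ vanish on the support and have all its roots in the disc. Then $\sum|Q_j|\le\theta$ and $M_{l+q}=-\sum_jQ_jM_{l+j}$. The claim follows by induction. □

Let $\varphi_k(z)=\sum_la_{kl}z^l$ be entire functions. For a polynomial $x(w)=\sum_lx_lw^l$, put $a_k(x)=\sum_la_{kl}x_l$. Bars, real parts and imaginary parts of polynomials and series are taken coefficientwise. Inner products of polynomials are those of their coefficient vectors.

**Lemma 2.1.2.** *Suppose that every disc about $0$ supports two inequivalent measures, with at most $s$ atoms each, on which $\varphi_1,\dots,\varphi_m$ give equal intensities. Then there are nonzero polynomials $x,y$ with $\deg x\le s-1$, $\deg y\le2s-1$ and $\langle x,y\rangle\in\mathbb R$ such that*
$$\operatorname{Re}\big(\overline{a_k(x)}\,a_k(y)\big)=0,\qquad k=1,\dots,m. \tag{2.1}$$
*If the measures can be chosen with real supports, then in addition*
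$$\deg\operatorname{Im}(\bar xy)\le2s-2. \tag{2.2}$$

*Proof.* Let $\mathbf m=(M_0,\dots,M_{2s-1})$, and take such pairs $\mu,\nu$ in discs whose radii tend to zero. Multiply $\nu$ by a unimodular number so that $\langle\mathbf m(\mu),\mathbf m(\nu)\rangle\ge0$. Put $X=\mathbf m(\mu+\nu)$ and $Y=\mathbf m(\mu-\nu)$. Then $\langle X,Y\rangle$ is real and $\|X\|^2\ge\|\mathbf m(\mu)\|^2+\|\mathbf m(\nu)\|^2$. Both $X$ and $Y$ are nonzero, since Vandermonde matrices are invertible.

Apply Lemma 2.1.1 to $\mu$ and $\nu$ with $q=s$, and to $\mu-\nu$ with $q=2s$. Along a subsequence, the full moment sequences of $(\mu+\nu)/\|X\|$ and $(\mu-\nu)/\|Y\|$ converge uniformly. Their limits are the coefficient sequences of unit-norm polynomials $x,y$ with the stated degrees and a real inner product. Equality of the intensities means that
$$\operatorname{Re}\Big(\overline{{\textstyle\int}\varphi_k\,d(\mu+\nu)}\;{\textstyle\int}\varphi_k\,d(\mu-\nu)\Big)=0 .$$
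Since $\sum_l|a_{kl}|<\infty$, we obtain (2.1) in the limit.

Now suppose that the supports are real. The series $F_\mu(w)=\sum_lM_l(\mu)w^l$ equals $p_\mu/q_\mu$, where $\deg p_\mu\le s-1$ and $q_\mu=\prod_j(1-t_jw)$ has real coefficients. Hence
$$q_\mu q_\nu\operatorname{Im}\big(\overline{(F_\mu+F_\nu)}\,(F_\mu-F_\nu)\big)=2\operatorname{Im}(\bar p_\nu p_\mu),$$
which has degree at most $2s-2$. Divide by $\|X\|\|Y\|$ and pass to the limit in each coefficient. Since $q_\mu,q_\nu\to1$, this gives (2.2). □

Observe that the polynomials in the lemma satisfy $y\notin i\mathbb Rx$.

## 2.2 Sufficient conditions for injectivity

**Theorem 2.2.1.** *For every $s\ge1$, we have $m_1(s)\le5s-3$, $m_2(s)\le6s-3$ and $m_3(s)\le10s-2$.*

*Proof.* Let $d\in\{1,2\}$, and fix $\theta$ with $\theta/\pi$ irrational. Choose the following distinct points $b_k$:

- the origin;
- $3s-2$ nonzero real numbers;
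- $2s-2$ nonzero points of $e^{i\theta}\mathbb R$ if $d=1$, and $3s-2$ such points if $d=2$.

Set $\varphi_k(z)=\sum_{l<2s}(b_kz)^l$, so that $a_k(x)=x(b_k)$ for $\deg x<2s$. We claim that this design is injective on measures supported sufficiently near $0$. A dilation then gives an injective design on the cube.

If the claim fails, Lemma 2.1.2 provides $x$ and $y$. The polynomial $\operatorname{Re}(\bar xy)$ has degree at most $3s-2$ and has $3s-1$ real zeros, so it vanishes identically. When $d=1$, (2.2) now gives $\deg x+\deg y\le2s-2$. In either dimension, the polynomial
$$t\mapsto\operatorname{Re}\big(\overline{x(e^{i\theta}t)}\,y(e^{i\theta}t)\big),\qquad t\in\mathbb R,$$
has more than $\deg x+\deg y$ zeros, so it also vanishes identically.

The rational function $y/(ix)$ is therefore real on both lines. Its Laurent coefficients $R_l$ at $0$ satisfy $R_l\in\mathbb R$ and $R_le^{il\theta}\in\mathbb R$. Hence $R_l=0$ for $l\neq0$, and $y\in i\mathbb Rx$, a contradiction.

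For $d=3$ we use the usual parameter count. Let $\mathbf m(\mu)$ list all moments of degree less than $2s$. By interpolation, $\mathbf m$ is injective on $S_{3,s}$. The matrices $\mathbf m(\mu)\mathbf m(\mu)^*-\mathbf m(\nu)\mathbf m(\nu)^*$ form a semialgebraic cone of dimension at most $2(5s-1)$. Apply Lemma 1.3.1 to its elements $z$ of norm one, with $\Phi(z,a)=a^*za$ and $m=10s-2$. □

The functionals in this proof are combinations of derivatives of $\widehat\mu$ at the origin. On the line, one type of interference measurement from [1] is enough.

**Theorem 2.2.2.** *For almost every choice of $5s-3$ pairs $(\omega_k,\omega_k')\in\mathbb R^2$ and all sufficiently small $\delta>0$, the intensities $|\widehat\mu(\delta\omega_k)-i\widehat\mu(\delta\omega'_k)|^2$ are injective on $S_{1,s}/\!\sim$.*

*Proof.* Dilating the frequencies by $\delta$ is equivalent to dilating the support. It therefore suffices to exclude the polynomials of Lemma 2.1.2. After rescaling, they lie in the set $Z$ of pairs $(x,y)$ with $x$ monic, $\|y\|=1$, $\langle x,y\rangle\in\mathbb R$, and (2.2).

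If $\deg x=a$, then (2.2) is a triangular system of $a+1$ real linear conditions on $y$. The condition $\langle x,y\rangle\in\mathbb R$ is independent of these, as $y=ix$ shows. Thus
$$\dim Z\le\max_{a<s}\big(2a+4s-(a+1)-2\big)=5s-4 .$$

Put $\tilde x(\omega)=\sum_lx_l(-2\pi i\omega)^l/l!$, and define $\tilde y$ likewise. Equation (2.1) reads $\Phi(\omega_k,\omega_k')=0$, where
$$\Phi(\omega,\omega')=\operatorname{Re}\Big(\overline{(\tilde x(\omega)-i\tilde x(\omega'))}\,(\tilde y(\omega)-i\tilde y(\omega'))\Big).$$
Suppose that $\Phi\equiv0$. Setting $\omega'=\omega$ shows that $\tilde y=iR\tilde x$ for a real rational function $R$. Then
$$\Phi(\omega,\omega')=(R(\omega')-R(\omega))\operatorname{Re}\big(\overline{\tilde x(\omega)}\,\tilde x(\omega')\big).$$
The last factor is positive near every point of the diagonal where $\tilde x\ne0$. So $R$ is constant and $y\in i\mathbb Rx$, which is impossible on $Z$. Lemma 1.3.1 completes the proof. □

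# 3 Obstructions to injectivity

## 3.1 A family of test measures

Fix $n=2^L\ge4$ and integers $0\le q<d$ and $e\ge1$. Consider the complete binary tree with levels $0,\dots,L$ and $n$ leaves, and let $\Pi$ be its automorphism group. Write $\beta'$ for the sibling of a vertex $\beta$, and $j|\ell$ for the ancestor of the leaf $j$ at level $\ell$. By considering a moved vertex of least level, we see that
$$\text{every }p\in\Pi\setminus\{1\}\text{ interchanges some pair of siblings.}\tag{3.1}$$

Let $\mathcal E$ be the real vector space of tuples $y=(v,x,u,\rho)$ with the following entries:

- vectors $v_\beta\in\mathbb R^{q+1}\subset\mathbb R^d$, indexed by the vertices other than the root, with $v_{\beta'}=-v_\beta$;
- vectors $x\in\mathbb C^n$, $u\in\mathbb C^{n+e}$ and $\rho\in(\mathbb R^d)^n$.

The first $n$ coordinates are indexed by the leaves, and we regard $\mathbb C^n$ as a subspace of $\mathbb C^{n+e}$. Define the compact manifold
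$$Y=\big\{y\in\mathcal E:\ |v_\beta|=1\ \text{for all }\beta,\quad |x|=1,\quad \langle u,x\rangle\in\mathbb R,\quad |u|^2+|\rho|^2=1\big\}.$$
Fix distinct nonzero points $z_1,\dots,z_e$ of the cube. For small $r\in\mathbb R^L$ and $\varepsilon\in\mathbb R$, put
$$t_j=\sum_{\ell=1}^Lr_\ell\,v_{j|\ell},\qquad \mu(y,r,\varepsilon)=\sum_{j=1}^n(x_j+\varepsilon u_j)\,\delta_{t_j+\varepsilon\rho_j}+\varepsilon\sum_{l=1}^eu_{n+l}\,\delta_{z_l}\ \in S_{d,n+e}.\tag{3.2}$$
We will compare $\mu(y,r,\varepsilon)$ with $\mu(y,r,-\varepsilon)$.

The group $\Gamma=\Pi\times\mathbb T\times\{1,\iota\}$ acts on $\mathcal E$. Here $\Pi$ permutes the indices, $\mathbb T$ multiplies $(x,u)$, and $\iota$ changes the sign of $(u,\rho)$. By (3.1), the action on $Y$ is free. The quotient $X=Y/\Gamma$ is a closed manifold of dimension
$$m_0=(d+q+4)n+2e-q-4 .\tag{3.3}$$
Let $\lambda$ be the line bundle on $X$ associated with the sign character of $\{1,\iota\}$.

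**Definition 3.1.1.** The *parity condition* holds for $(n,d,q,e)$ if $\int_Xw_1(\lambda)^{m_0}=1$.

To compute this number, let $N$ be the quotient by $\Pi$ of the space $(S^q)^{n-1}$ of tuples $v$. Let $\xi$ be the rank-$n$ bundle over $N$ given by the permutation action on the leaves, and let $B$ be the complex projectivization of $\xi_{\mathbb C}$. Then $X$ is the projectivization of the bundle $E$ over $B$ whose fibre consists of the pairs $(u,\rho)$ with $\langle u,x\rangle$ real. We have
$$E\oplus\mathbb R=H\otimes(\xi_{\mathbb C}\oplus\mathbb C^e)\ \oplus\ \xi^{\oplus d}.$$
By (T2) and (T3),
$$\int_Xw_1(\lambda)^{m_0}=[h^{-1}]\,(1+h)^{-e}\int_N\frac1{c_\xi(h)\,c_\xi(1+h)\,w(\xi)^d}.\tag{3.4}$$

There is one further symmetry. Let $g_\ell$ change the sign of $r_\ell$ and of all $v_\beta$ at level $\ell$. This leaves (3.2) unchanged. The maps $g_1,\dots,g_L$ generate a group $G\cong(\mathbb Z/2)^L$ that commutes with $\Gamma$.

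**Definition 3.1.2.** A real polynomial map $F(y,r,\varepsilon)$ from $\mathcal E\times\mathbb R^{L+1}$ to $\mathbb R^{m_0}$ is *admissible* if it is invariant under $\Pi\times\mathbb T\times G$, odd under $\iota$, and odd in $\varepsilon$.

## 3.2 The number of complex zeros

We write points of the complexification $\mathcal E_{\mathbb C}$ as $(v,x,x',u,u',\rho)$, where $x',u'$ replace $\bar x,\bar u$. Conjugation sends this point to $(\bar v,\bar x',\bar x,\bar u',\bar u,\bar\rho)$. With the bilinear dot product, let $Y_{\mathbb C}$ be defined by
$$v_\beta\cdot v_\beta=1,\qquad x\cdot x'=1,\qquad u\cdot x'=u'\cdot x,\qquad u\cdot u'+\rho\cdot\rho=1 .$$
These equations have independent differentials. For the last one, differentiate radially in $(u,u',\rho)$. So $Y_{\mathbb C}$ is smooth of dimension $m_0+1$, and its set of real points is $Y$.

The action of $\Gamma$ extends to $\Gamma_{\mathbb C}=\Pi\times\mathbb C^*\times\{1,\iota\}$, where $\zeta\in\mathbb C^*$ multiplies $(x,u)$ by $\zeta$ and $(x',u')$ by $\zeta^{-1}$. Since $x$ and $x'$ are nonzero on $Y_{\mathbb C}$, every $\mathbb C^*$-orbit there is a Zariski-closed irreducible curve. Polynomials invariant under $\mathbb T$ are invariant under $\mathbb C^*$.

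**Lemma 3.2.1.** *A $\Gamma_{\mathbb C}$-orbit in $Y_{\mathbb C}$ that is stable under conjugation meets $Y$ in exactly one $\Gamma$-orbit.*

*Proof.* Suppose that the conjugate of $y$ is $(p,\zeta,\iota^a)y$. If $p\ne1$, then (3.1) gives $\bar v_\beta=-v_\beta$ for some $\beta$, contradicting $v_\beta\cdot v_\beta=1$. So $p=1$.

Now $\bar x'=\zeta x$, hence $1=\bar\zeta|x|^2$ and $\zeta>0$. After acting on $y$ by $\sqrt\zeta$, we may assume that $\zeta=1$. If $a=1$, then $u\cdot u'+\rho\cdot\rho=-|u|^2-|\rho|^2$, which is impossible. Thus $y\in Y$.

Finally, an element of $\Gamma_{\mathbb C}$ that maps a point of $Y$ into $Y$ preserves $|x|$, so it belongs to $\Gamma$. □

**Lemma 3.2.2.** *Assume the parity condition. Let $F_0$ be admissible and let $K$ be an odd positive integer. There are a polynomial map $R(y,r)$ and a nonzero real polynomial $\Delta(r,\varepsilon)$ with the following properties. The map $F=F_0+\varepsilon^KR$ is admissible. For real $(r,\varepsilon)$ with $\Delta(r,\varepsilon)\neq0$, the zeros of $F(\cdot,r,\varepsilon)$ in $Y_{\mathbb C}$ form an odd number of $\Gamma_{\mathbb C}$-orbits.*

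*Proof.* The group $\Gamma_{\mathbb C}\times G$ acts freely on $W=Y_{\mathbb C}\times(\mathbb C^*)^L$. Indeed, an element fixing a point has trivial $G$-component because all $r_\ell\neq0$. Its other components are then trivial by (3.1), by $x\neq0$, and by $(u,u',\rho)\ne0$.

Fix a point of $W$, and let $O$ be its orbit under $\Pi\times\mathbb C^*\times G$. The sets $O$ and $\iota O$ are disjoint and Zariski closed, so some polynomial equals $1$ on $O$ and $-1$ on $\iota O$. Average it over the compact group $\Pi\times\mathbb T\times G$, and take the part that is odd under $\iota$. The result still equals $1$ on $O$. Its real and imaginary parts have the same symmetries, and one of them is nonzero at the given point. By the Hilbert basis theorem, we obtain a finite vector $R^0(y,r)$ of real polynomials with these symmetries and with no common zero on $W$.

Consider $F=F_0+\varepsilon^KCR^0$, where $C$ is a complex matrix with $m_0$ rows. On $W\times\{\varepsilon\ne0\}$, the derivative of $F$ with respect to $C$ is surjective. By the algebraic form of Sard's theorem, $0$ is a regular value of $F$ on $Y_{\mathbb C}$ for all $(C,r,\varepsilon)$ outside a hypersurface. Real matrices are Zariski dense. We may therefore fix a real $C$ for which $0$ is a regular value whenever some nonzero real polynomial $\Delta(r,\varepsilon)$ does not vanish. Put $R=CR^0$.

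For such real $(r,\varepsilon)$, the zero set in $Y_{\mathbb C}$ is a smooth curve or is empty. Each $\mathbb C^*$-orbit in it is an irreducible component, so there are finitely many $\Gamma_{\mathbb C}$-orbits. Conjugation permutes them. By Lemma 3.2.1, their number is congruent modulo 2 to the number of $\Gamma$-orbits of zeros in $Y$. These are the zeros of a transversal section of $\lambda^{\oplus m_0}$ over $X$, and their number is odd by (T1). □

## 3.3 A zero without vanishing amplitudes

Fix real numbers $0<\gamma_1<\dots<\gamma_{L+1}$ that are linearly independent over $\mathbb Q$, and put
$$r(\tau)=(\tau^{\gamma_1},\dots,\tau^{\gamma_L}),\qquad\varepsilon(\tau)=\tau^{\gamma_{L+1}} .\tag{3.26}$$
These expressions can be read in $\mathcal R$ or as functions of a real variable $\tau>0$. Distinct monomials in $(r,\varepsilon)$ give distinct powers of $\tau$. Hence a nonzero real polynomial in $(r,\varepsilon)$ is nonzero in $\mathcal R$, and its sign there is its sign for small real $\tau$.

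The next proposition is the main step.

**Proposition 3.3.1.** *Let $F$ be as in Lemma 3.2.2. For every sufficiently small real $\tau>0$, there is $y\in Y$ with*
$$F(y,r(\tau),\varepsilon(\tau))=0\qquad\text{and}\qquad|x_j|^2\ge\frac1{2n}\quad(j=1,\dots,n).$$

*Proof.* By (R1) and the remark about signs, it suffices to find such a point with coordinates in $\mathcal R$.

The number of orbits in Lemma 3.2.2 is bounded uniformly in $(r,\varepsilon)$, so the conclusion of that lemma is a first-order statement. It therefore holds over $\mathcal R$, as does Lemma 3.2.1. Since $\Delta(r(\tau),\varepsilon(\tau))\ne0$, the zeros of $F(\cdot,r(\tau),\varepsilon(\tau))$ in $Y_{\mathcal C}$ form a set $\mathcal O$ of $\Gamma_{\mathcal C}$-orbits of odd cardinality.

*Step 1: a group acting on $\mathcal O$.* Each homomorphism $\chi:(\mathbb R,+)\to\mathbb T$, not necessarily continuous, defines a field automorphism
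$$\sigma_\chi\Big(\sum a_\gamma\tau^\gamma\Big)=\sum\chi(\gamma)a_\gamma\tau^\gamma$$
of $\mathcal C$. Let $\kappa$ conjugate the coefficients, so that $\kappa\sigma_\chi=\sigma_{\bar\chi}\kappa$. Let $\mathcal G$ be the group of all $\sigma_\chi$ and $\sigma_\chi\kappa$ with $\chi(\gamma_\ell)=\pm1$ for $\ell=1,\dots,L+1$. Recording these signs and the presence of $\kappa$ gives a homomorphism
$$\pi:\mathcal G\to\{\pm1\}^{L+2}.$$
It is onto. Indeed, the $\gamma_\ell$ are independent, and characters extend from subgroups because $\mathbb T$ is divisible.

For $\sigma\in\mathcal G$, let $g(\sigma)$ be the product of those $g_\ell$, $\ell\le L$, for which $\chi(\gamma_\ell)=-1$. Let $\sigma$ act on $Y_{\mathcal C}$ by
$$\sigma*y=g(\sigma)\,\sigma(y).$$
Here $\sigma$ is applied to the coordinates of $y$ in a real basis of $\mathcal E$, and $g(\sigma)$ changes the signs of the corresponding $v_\beta$. The map $F$ has real coefficients, is $G$-invariant, and is odd in $\varepsilon$. So this action preserves its zero set. It also maps $\Gamma_{\mathcal C}$-orbits to $\Gamma_{\mathcal C}$-orbits. Thus $\mathcal G$ acts on $\mathcal O$.

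*Step 2: a symmetric real zero.* Since $|\mathcal O|$ is odd, some $O\in\mathcal O$ has a stabilizer $\mathcal G_O$ of odd index. The index of $\pi(\mathcal G_O)$ is then both odd and a power of two. Therefore
$$\pi(\mathcal G_O)=\{\pm1\}^{L+2}.\tag{3.5}$$
In particular, $\mathcal G_O$ contains an element $\sigma_\chi\kappa$ with $\chi(\gamma_\ell)=1$ for all $\ell$. Put $\psi(\gamma)=\chi(\gamma/2)$. Then $\sigma_\psi\in\mathcal G$ and $\sigma_\chi\kappa=\sigma_\psi\kappa\sigma_\psi^{-1}$. Replace $O$ by $\sigma_\psi^{-1}*O$. Then (3.5) still holds, and $O$ is stable under conjugation.

By Lemma 3.2.1, $O$ contains a point $y$ with coordinates in $\mathcal R$. The equations of $Y$ bound these coordinates by $1$, so they involve no negative powers of $\tau$. Their constant terms form a point $y^\circ\in Y$.

*Step 3: the moduli of its amplitudes.* Fix $\ell\le L$. By (3.5), there is $\sigma_\chi\in\mathcal G_O$ with $g(\sigma_\chi)=g_\ell$. So $g_\ell\sigma_\chi(y)$ is the image of $y$ under an element of $\Gamma_{\mathcal C}$. Let $p_\ell\in\Pi$ be its first component.

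The other two components affect neither $v$ nor the products $x_jx_j'$, and $\sigma_\chi$ does not change constant terms. Comparing constant terms gives
$$p_\ell v^\circ=g_\ell v^\circ,\qquad\text{and}\qquad\big(|x_j^\circ|^2\big)_{j=1}^n\ \text{is invariant under }p_\ell .$$

Suppose that $p_\ell$ fixes the parent of a vertex $\beta$. Since $v^\circ_{\beta'}=-v^\circ_\beta\neq v^\circ_\beta$, the first identity shows that $p_\ell$ fixes $\beta$ if its level is less than $\ell$, and moves it to $\beta'$ if its level is $\ell$. By induction from the root, $p_\ell$ fixes all vertices of level less than $\ell$ and interchanges all pairs of siblings at level $\ell$.

If two leaves first differ at level $\ell$, then applying $p_\ell$ to one of them makes them agree through that level. Hence $p_1,\dots,p_L$ generate a group that is transitive on the leaves. It follows that $|x_j^\circ|^2=1/n$ for every $j$. Therefore $|x_j|^2\ge1/(2n)$ in $\mathcal R$. □

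## 3.4 Necessary condition for injectivity

**Theorem 3.4.1.** *If the parity condition holds for $(n,d,q,e)$, then no polynomial measurement map with at most $m_0$ components is injective on $S_{d,n+e}/\!\sim$.*

*Proof.* Suppose that $\mathcal M$ is such an injective map. By adding zero components, we may assume that it has exactly $m_0$. Put
$$f(y,r,\varepsilon)=\mathcal M\big(\mu(y,r,\varepsilon)\big)-\mathcal M\big(\mu(y,r,-\varepsilon)\big).$$
Choose $0<\delta<(2n)^{-1/2}$ so that the closed ball of radius $2\delta$ about $0$ lies in the cube and contains no $z_l$. Let $D$ be the compact semialgebraic set defined by
$$y\in Y,\qquad\min_j|x_j|^2\ge\frac1{2n},\qquad0\le r_1\le\delta,\qquad0\le r_{\ell+1}\le\frac{r_\ell}4,\qquad0\le\varepsilon\le\frac{r_L}4 .$$

We claim that $f\ne0$ at points of $D$ with $\varepsilon>0$. If the leaves $j,j'$ first differ at level $\ell$, then
$$|t_j-t_{j'}|\ge2r_\ell-2\sum_{\ell'>\ell}r_{\ell'}\ge r_L>2\varepsilon .$$
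So the closed balls of radius $\varepsilon$ about the $t_j$ are disjoint. Each contains exactly one atom of each of the two measures, because $|x_j|>\varepsilon\ge|\varepsilon u_j|$.

If $f=0$, injectivity gives $\mu(y,r,\varepsilon)=\zeta\mu(y,r,-\varepsilon)$ for some $\zeta\in\mathbb T$. Comparing atoms yields $\rho=0$ and $x+\varepsilon u=\zeta(x-\varepsilon u)$. Take the inner product with $x$. Since $\langle u,x\rangle\in[-1,1]$, we get $\zeta>0$, so $\zeta=1$ and $u=0$. This contradicts $|u|^2+|\rho|^2=1$ and proves the claim.

By (R2), there are $c,K_0>0$ such that
$$|f|\ge c\,\varepsilon^{K_0}\quad\text{on }D.\tag{3.6}$$
Choose an integer $J$ with $J\gamma_1>K_0\gamma_{L+1}$. Let $F_0$ be the Taylor polynomial of degree $J$ of $f$ in the variables $(r,\varepsilon)$ at the origin. At $(r,\varepsilon)=0$, all moving atoms of (3.2) are at $0$. The chain rule therefore shows that the coefficients of $F_0$ are polynomials in $y$. The symmetries of (3.2) and the phase invariance of $\mathcal M$ make $F_0$ admissible.

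Choose an odd $K>K_0$, and let $F=F_0+\varepsilon^KR$ be given by Lemma 3.2.2. At $(r,\varepsilon)=(r(\tau),\varepsilon(\tau))$ we have, uniformly for $y\in Y$,
$$|f-F|=O\big(\tau^{J\gamma_1}+\varepsilon^K\big)=o\big(\varepsilon^{K_0}\big)\qquad(\tau\to0).$$
For small $\tau$, Proposition 3.3.1 provides a zero of $F$ at these parameters. That zero lies in $D$, because the $\gamma_\ell$ are increasing. This contradicts (3.6). □

**Corollary 3.4.2.** *Let $n\ge4$ be a power of two. An injective polynomial measurement map on $S_{d,n+1}/\!\sim$ has at least $(d+4)n-1$ components. In particular, for $s=n+1$, we have $m_1(s)\ge5s-6$ and $m_2(s)\ge6s-7$.*

*Proof.* Take $q=0$ and $e=1$, so that $m_0=(d+4)n-2$. The group $\Pi$ has order $2^{n-1}$ and acts freely on $(S^0)^{n-1}$, so $N$ is a point. Since $(1+h)^n=1+h^n$ over $\mathbb F_2$, the right side of (3.4) is
$$[h^{n-1}](1+h)^{-n-1}=[h^{n-1}](1+h)^{-1}=1 .$$
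Theorem 3.4.1 applies. □

# 4 Extensions

## 4.1 Application to three dimensions

Measures in $\mathbb R^3$ model the atomic structures of X-ray crystallography. For them, Corollary 3.4.2 gives about $7s$. We gain another $2s$ by letting the vectors $v_\beta$ range over $S^2$.

Let $\eta$ be a real bundle of rank $k$ over a closed connected manifold $N$. Define
$$N'=(S^2\times N\times N)/(\mathbb Z/2),\qquad\eta'=(S^2\times\eta\times\eta)/(\mathbb Z/2),$$
where the involution is antipodal on $S^2$ and interchanges the other two factors. For $q=2$, the pair $(N,\xi)$ of Section 3.1 arises by applying this construction $L$ times to a line over a point. Put $D_\eta(a)=\sum_iw_i(\eta)a^{k-i}$ and
$$I_\eta(a,b,c)=\int_ND_\eta(a)^{-2}D_\eta(b)^{-2}D_\eta(c)^{-3}\ \in\ \mathbb F_2[a^{\pm1},b^{\pm1},c^{\pm1}].$$

We quote the basic properties of Steenrod's external square [21; see also 7]. Let $N''\supset N'$ be defined with $S^\infty$ in place of $S^2$. Let $z\in H^1(N'')$ be the class of the double cover, and let $\mathcal T\subset H^*(N'')$ be the ideal of transfers from $N\times N$. The external square $P:H^j(N)\to H^{2j}(N'')$ restricts to $\alpha\mapsto\alpha\times\alpha$ on the fibre $N\times N$. It induces a natural ring isomorphism
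$$H^*(N)[z]\to H^*(N'')/\mathcal T .$$
It also sends the top Stiefel–Whitney class of $\eta$ to that of $\eta'$, where $\eta'$ is extended to $N''$ by the same formula.

**Lemma 4.1.1.** *With $z^3=0$, we have $I_{\eta'}(a,b,c)=[z^2]\,I_\eta(a^2+az,\ b^2+bz,\ c^2+cz)$.*

*Proof.* Suppose first that $\eta$ is a line bundle. Then $w_2(\eta')=P(w_1(\eta))$. Moreover $w_1(\eta')\equiv z$ modulo $\mathcal T$, as one sees by restricting to a point of $N$. So $D_{\eta'}(a)\equiv a^2+az+P(w_1(\eta))$. By the splitting principle, every $\eta$ satisfies
$$D_{\eta'}(a)\equiv\sum_iP(w_i(\eta))\,(a^2+az)^{k-i}\pmod{\mathcal T}.$$

The functional $\int_{N'}$ vanishes on $\mathcal T$, since a class pulled back from $N\times N$ integrates to zero over $S^2\times N\times N$. Also $z^3=0$ on $N'$. For degree reasons, $\int_{N'}z^iP(\alpha)$ can be nonzero only if $i=2$ and $\alpha$ has top degree. In that case it equals $\int_{N\times N}\alpha\times\alpha=\int_N\alpha$. Since $P$ is a ring homomorphism modulo $\mathcal T$, the formula follows. □

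**Theorem 4.1.2.** *Let $n\ge4$ be a power of two. An injective polynomial measurement map on $S_{3,n+2}/\!\sim$ has at least $9n-1$ components. In particular, $m_3(s)\ge9s-19$ for $s=n+2$.*

*Proof.* Take $d=3$ and $q=e=2$, so that $m_0=9n-2$. We verify the parity condition.

Write $\langle\alpha,\beta,\gamma\rangle=a^{-2\alpha}b^{-2\beta}c^{-2\gamma}$. For a line over a point, $I=a^{-2}b^{-2}c^{-3}$. Since $(1+z/c)^{-3}=1+z/c$ modulo $z^3$, one application of Lemma 4.1.1 gives $\langle3,2,3\rangle+\langle2,3,3\rangle$. Each further application acts by
$$\langle\alpha,\beta,\gamma\rangle\mapsto\alpha\langle2\alpha+1,2\beta,2\gamma\rangle+\beta\langle2\alpha,2\beta+1,2\gamma\rangle+\gamma\langle2\alpha,2\beta,2\gamma+1\rangle .$$
By induction, for $n\ge4$,
$$I_\xi=\langle2n-1,n,\tfrac{3n}2\rangle+\langle\tfrac{3n}2,n,2n-1\rangle+\langle n,2n-1,\tfrac{3n}2\rangle+\langle n,\tfrac{3n}2,2n-1\rangle .$$

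We have $D_\xi(a)^2=c_\xi(a^2)$ and $D_\xi(1)=w(\xi)$. So the integral over $N$ in (3.4) is $I_\xi$ evaluated at $a^2=h$, $b^2=1+h$ and $c=1$. The term $\langle\alpha,\beta,\gamma\rangle$ contributes
$$[h^{\alpha-1}](1+h)^{-\beta-2}=\binom{\alpha+\beta}{\alpha-1}\bmod2 .$$
By Lucas' theorem, this is $1$ exactly when $\alpha-1$ and $\beta+1$ have no binary digit $1$ in common. The four pairs $(\alpha-1,\beta+1)$ are
$$(2n-2,\ n+1),\qquad(\tfrac{3n}2-1,\ n+1),\qquad(n-1,\ 2n),\qquad(n-1,\ \tfrac{3n}2+1).$$
The first two pairs share the digit of value $n$, and the fourth shares the digit of value $1$. Only the third contributes. Thus (3.4) equals $1$, and Theorem 3.4.1 applies. □

## 4.2 Conclusion and future work

For $s=2^L+1\ge5$, we have determined the least number of analytic intensity measurements for injectivity up to an additive constant. It is $5s+O(1)$ on the line and $6s+O(1)$ in the plane. On the line, Theorem 2.2.2 shows that two-point interference measurements come within three of the optimum for these $s$. Allowing longer combinations of Fourier samples, or invariants of higher degree, therefore saves at most three measurements.

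Several questions remain open.

- Since $m_d$ is nondecreasing, our lower bounds are asymptotically sharp for $d=1,2$ when $s$ exceeds a power of two by $o(s)$. They are not shown to be sharp for general $s$, so we do not know whether $m_1(s)/s$ and $m_2(s)/s$ converge.
- In three dimensions, a gap remains between the constants $9$ and $10$.
- Analyticity is used in both (3.6) and the Taylor approximation. The argument does not cover merely continuous functionals.
- The designs of Section 2 come with no explicit bound on the dilation, and we have given no recovery algorithm or noise estimate for them.
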